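# Null-Space Leakage without the Null Space:

Claude

*Autonomous unpublished manuscript*

# A Finite-Sample Variance–Leak Theorem and Its Minimax Rate

**Abstract**

The Variance–Leak Theorem of Zero-Direction Probing (Pandey, 2025) turns energy in the null space of base activations into evidence of model drift, provided that this null space is known. We remove that requirement. For arbitrary activation laws on the unit ball we prove: (i) a *finite-sample Variance–Leak Theorem* (Thm. 1), for a statistic that uses no null basis, eigengap or Gaussian model; and (ii) the *minimax detection limit* (Thm. 2). With $n$ tokens per model, rank $r$, nullity $k$ and error probability $\delta$, the smallest detectable leak per token is, up to absolute constants,

$$\min\Big\{1,\ \frac{L+s\log\big(1+(DL/s^2)^{1/4}\big)}{n}\Big\},\qquad s=\min(r,k),\quad D=\min(r,n),\quad L=\log\frac1\delta .$$

Hence $O(\min(r,k)^{2/3})$ tokens reveal a constant leak, although identifying the null space takes at least $r$. The same statistic gives optimal two-sample tests for second-moment matrices in Bures–Wasserstein distance and in trace norm.

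## 1 Introduction

Zero-Direction Probing (ZDP) [1] monitors a language model along directions in which its base activations vanish. Let $H\in\mathbb R^{n\times d}$ hold the base activations of a layer, let $\widehat H$ hold the perturbed ones, and put $G=(\widehat H-H)^\top(\widehat H-H)$. If $V\in\mathbb R^{d\times k}$ is an orthonormal basis of $\ker H$, the Variance–Leak Theorem [1, Thm. 1] states that

$$k\,\lambda_{\min}(G)\le\|\widehat HV\|_F^2\le k\,\lambda_{\max}(G).\tag{1}$$

Leakage thus bounds the strength of the perturbation from below. (The resulting bound is on $\lambda_{\max}(G)$. The version for $\lambda_{\min}(G)$ asserted in [1] fails for $H=(1\ \ 0)$, $\widehat H=(1\ \ 0.1)$.)

To apply this argument to new inputs, one needs the null space of the base *distribution*, and a sample null space can be a poor substitute. If base tokens are uniform on $r$ orthonormal vectors and $n\le r/2$, then $\ker H$ receives at least half the expected energy of a fresh token from the unchanged model. This leads to the question:

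> *How much leakage can be detected from finitely many tokens when neither the null space nor the activation law is known?*

We determine the answer up to absolute constants.

**Setting and scope.** We study one layer, with independent tokens of norm at most one (Sec. 4.0). Nothing is assumed about the spectrum or the shape of the two laws.

**Contributions.**

1. **Finite-sample Variance–Leak.** Theorem 1 gives a statistic whose mean is bounded below in terms of the leak and above in terms of $\operatorname{tr}G$. Its fluctuations under no drift are $O(\sqrt{\min(d,n)})$.
2. **Distribution-free thresholds.** Corollary 1 gives an alarm level and a lower confidence bound on the perturbation. This addresses the problem of non-Gaussian null models raised in [1, Sec. 6].
3. **The detection limit.** Theorem 2 gives matching upper and lower bounds for all $n,r,k$ and $\delta\le1/3$, with no logarithmic gap.
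4. **General drift.** Corollary 2 gives optimal rates when there is no exact null space.

**Limitations and outlook.** Unlike (1), our results are probabilistic. We treat equal sample sizes and do not optimise constants.

**Organisation.** Section 3 defines the probes. Section 4 states the results and proves the mean bounds and the minimax lower bound. Appendix A proves concentration and analyses the small-nullity detector.

## 2 Related Work

**Null-space probes.** The thresholds in [1] assume a given null basis and i.i.d. Gaussian entries. Ours need neither.

**Closeness testing.** When tokens are coordinate vectors, our problem becomes a comparison of discrete distributions, and this is the closest earlier work. Chan et al. [2] found the optimal rate in total variation, and Diakonikolas et al. [3] its dependence on $\delta$. The Hellinger rate at constant $\delta$ is due to Diakonikolas and Kane [4] and Daskalakis et al. [5]. These tests count repeated symbols, whereas activation vectors need never repeat and their second moments need not commute. Our statistic is a matrix analogue of the one in [2]. Our lower bound adapts the heavy and light symbol ensembles of [4].

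**Covariance and kernel tests.** Li and Chen [6] test covariances in Frobenius norm, asymptotically and under a factor model. Silin and Fan [7] test equality of eigenspaces. Ridge regularisation of two-sample statistics appears in [8, 9].

**Sparse detection.** A transition where the sparsity reaches the square root of the dimension is familiar from Gaussian sequence models [10] and multinomials [11]. There the basis is known. Here the leaking directions are arbitrary.

**Matrix geometry.** Our ridge integral is the Bogoliubov–Kubo–Mori metric [12]. Lemma 1 collects known facts about the Bures–Wasserstein distance [13, 14], whose $\chi^2$ analogue is used for quantum state certification in [15].

To our knowledge, the rates in Theorem 2 and Corollary 2 have not been established for general vector-valued laws.

## 3 Finite-Sample Framework

Let the rows $h_i$ of $H$ have law $P$ and the rows $\hat h_i$ of $\widehat H$ have law $Q$. A hat always refers to the perturbed model. Put

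$$\Sigma=\mathbb E\,h_1h_1^\top,\quad\widehat\Sigma=\mathbb E\,\hat h_1\hat h_1^\top,\quad\Delta=\widehat\Sigma-\Sigma,\quad\bar\Sigma=\tfrac12(\Sigma+\widehat\Sigma).$$

**Leak and drift.** Let $r=\operatorname{rank}\Sigma$ and $k=d-r$, and let $V_0$ be an orthonormal basis of $\ker\Sigma$. Define

$$\nu:=\mathbb E\|\widehat HV_0\|_F^2=n\operatorname{tr}(V_0^\top\widehat\Sigma V_0),\qquad b:=n\,\mathrm{BW}^2(\Sigma,\widehat\Sigma).$$

Here $\mathrm{BW}(\Sigma,\widehat\Sigma)$ is the minimum of $\|X-Y\|_F$ over matrices of equal size with $XX^\top=\Sigma$ and $YY^\top=\widehat\Sigma$. This is the Bures–Wasserstein distance, and it is continuous [13].

**Lemma 1** (Leak and distance). *(i) If the pairs $(h_i,\hat h_i)$ are identically distributed, then $\nu\le b\le\mathbb E\operatorname{tr}G$.*

*(ii) There is an orthonormal basis $(u_j)$ with $b\le\sum_j(\sqrt{q_j}-\sqrt{p_j})^2$, where $p_j=nu_j^\top\Sigma u_j$ and $q_j=nu_j^\top\widehat\Sigma u_j$.*

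*Proof.* (i) Every admissible $X$ has $V_0^\top X=0$, so $\nu=n\|V_0^\top(Y-X)\|_F^2\le n\|Y-X\|_F^2$. Factoring the joint second-moment matrix of $(h_1,\hat h_1)$ gives an admissible pair with $\|Y-X\|_F^2=\mathbb E|\hat h_1-h_1|^2$.

(ii) If both matrices are positive definite, choose $T\succ0$ with $T\Sigma T=\widehat\Sigma$, with eigenpairs $(t_j,u_j)$. Then $q_j=t_j^2p_j$. The choice $X=\Sigma^{1/2}$, $Y=TX$ gives $b\le\sum_j(t_j-1)^2p_j$, as required. The general case follows by continuity and compactness of the orthogonal group. □

### 3.1 Probes

**Ridge-leak statistic.** Draw independent uniform signs $\sigma_i$. Set $z_i=\hat h_i$ if $\sigma_i=1$ and $z_i=h_i$ otherwise. Define

$$Z:=\sum_{i\ne j}\sigma_i\sigma_j\int_1^\infty\Big[z_i^\top\Big(tI+\sum_{l\ne i,j}z_lz_l^\top\Big)^{-1}z_j\Big]^2dt.\tag{2}$$

Two tokens interact strongly when they share a direction that the remaining tokens leave nearly empty.

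For coordinate vectors, a symbol seen $a$ times with one sign and $a'$ times with the other contributes $((a-a')^2-a-a')/(a+a'-1)$ when $a+a'\ge2$. Apart from the shift in the denominator, this is the statistic of [2].

**Small-nullity detector.** When $k$ is small, we reduce the dimension before computing $Z$. Algorithm 1 selects candidate directions, corrects them with fresh base tokens, and tests within their span.

---

**Algorithm 1** Select, correct, test

**Require:** ridge $\tau\ge1$; dimension cap $j_0$; threshold $z_0$

1. Split the row indices into three blocks of size $m=\lfloor n/3\rfloor$.
2. Form $S=\sum_{i\le m}h_ih_i^\top$ and $\widehat S=\sum_{i\le m}\hat h_i\hat h_i^\top$. Set $B=\tau I+S$ and $\Omega=B+\widehat S$.
3. Let $\Pi$ be the spectral projector of $B^{-1/2}\widehat SB^{-1/2}$ for eigenvalues greater than $3$. Set $\mathcal E=B^{-1/2}\operatorname{im}\Pi$. If $\dim\mathcal E\ge j_0$, **alarm** and stop.
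4. Set $F_0=I$ and $F_i=(I-\Omega^{-1}h_{m+i}h_{m+i}^\top)F_{i-1}$ for $i\le m$. Let $\bar F=\frac1m\sum_{i=0}^{m-1}F_i$.
5. Project the third block orthogonally onto $\bar F\mathcal E$ and compute $Z$ from it. **Alarm** if $Z>z_0$.

---

## 4 Theoretical Analysis

### 4.0 Notation and Standing Assumptions

The constants $c,C$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, are absolute. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_*$ for the trace norm.

**A1 (Bounded tokens).** $P$ and $Q$ are supported on the unit ball. Any law, however heavy-tailed, can be brought to this form by $h\mapsto h/\max(1,|h|)$. This preserves $\ker\Sigma$, and leak and drift then refer to the clipped tokens.

**A2 (Sampling).** The pairs $(h_i,\hat h_i)$ are i.i.d., with any coupling within a pair.

**A3 (Only for §§4.3–4.4).** $H$ and $\widehat H$ are independent, as when the two models are observed on different inputs.

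**Standard tools.** We use three published inequalities.

- **(T1)** [16] For a fixed symmetric $A$ and independent bounded random symmetric $X_i$,
$$\mathbb E\operatorname{tr}\exp\Big(A+\sum_iX_i\Big)\le\operatorname{tr}\exp\Big(A+\sum_i\log\mathbb Ee^{X_i}\Big).$$
- **(T2)** [17, Thm. 6.6] Let $F$ be a bounded function of independent variables, let $F_l$ not depend on the $l$-th variable, and let $\phi(u)=e^u-u-1$. For every real $\lambda$,
$$\lambda\mathbb E[Fe^{\lambda F}]-\mathbb Ee^{\lambda F}\log\mathbb Ee^{\lambda F}\le\sum_l\mathbb E\big[e^{\lambda F}\phi(-\lambda(F-F_l))\big].$$
- **(T3)** [18] A martingale started at zero, with increments bounded by $R$ and total conditional variance at most $v$, exceeds $\sqrt{2vx}+Rx$ with probability at most $e^{-x}$.

### 4.1 Finite-Sample Variance–Leak Theorem

**Theorem 1** (Finite-sample Variance–Leak). *Assume A1–A2 and $n\ge2$, and let $\mu=\mathbb EZ$.*

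*(i) With the convention $0/0=0$,*

$$\frac18\max\Big\{\frac{\nu^2}{k+\nu},\ \frac{b^2}{d+b}\Big\}\ \le\ \mu\ \le\ 4b\log(4nd)\ \le\ 4\log(4nd)\,\mathbb E\operatorname{tr}G.\tag{3}$$

*Moreover, every symmetric $M\ne0$ satisfies*

$$\mu\ge\frac{(n\operatorname{tr}M\Delta)^2}{8\operatorname{tr}\big(M^2(I+n\bar\Sigma)\big)}.\tag{4}$$

*(ii) For every $x>0$ and either choice of sign,*

$$\Pr\Big(\pm(Z-\mu)>C\sqrt{(\mu+\min(d,n))\,x}+Cx\Big)\le e^{-x}.$$

*Proof.* Part (ii) is proved in Appendix A.1. We prove (i) here.

**Step 1: The mean.** Let $S'=\sum_{l\ge3}z_lz_l^\top$ and $R_t=(tI+S')^{-1}$. The pairs $(\sigma_i,z_i)$ are i.i.d. with $\mathbb E\,\sigma_iz_iz_i^\top=\Delta/2$. Hence

$$\mu=\frac{n(n-1)}4\,\mathbb E\int_1^\infty\|R_t^{1/2}\Delta R_t^{1/2}\|_F^2\,dt.\tag{5}$$

**Step 2: Lower bounds.** Work in an eigenbasis of $I+S'$, with eigenvalues $\lambda_i$. By the AM–GM inequality, the integral in (5) satisfies

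$$\sum_{i,j}\int_0^\infty\frac{\Delta_{ij}^2\,du}{(\lambda_i+u)(\lambda_j+u)}\ge\sum_{i,j}\frac{2\Delta_{ij}^2}{\lambda_i+\lambda_j}\ge2\operatorname{tr}M\Delta-\operatorname{tr}\big(M^2(I+S')\big).$$

Take expectations, use $\mathbb ES'\preceq n\bar\Sigma$, and optimise over scalar multiples of $M$. Since $n(n-1)/4\ge n^2/8$, this gives (4).

The choice $M=V_0V_0^\top$ gives the bound involving $\nu$. For the bound involving $b$, optimise (4) over matrices diagonal in the basis of Lemma 1(ii). Put $w_j=(\sqrt{q_j}-\sqrt{p_j})^2$. Then $(q_j-p_j)^2\ge w_j(p_j+q_j)$ and $p_j+q_j\ge w_j$, so

$$8\mu\ge\sum_j\frac{(q_j-p_j)^2}{1+p_j+q_j}\ge\sum_j\frac{w_j^2}{1+w_j}\ge\frac{(\sum_jw_j)^2}{d+\sum_jw_j}\ge\frac{b^2}{d+b}.$$

**Step 3: Upper bound.** Let $X,Y$ attain the distance $\mathrm{BW}$, and put $\omega_t=n\|R_t^{1/2}\bar\Sigma R_t^{1/2}\|$. From $\Delta=(Y-X)Y^\top+X(Y-X)^\top$ and $\Sigma,\widehat\Sigma\preceq2\bar\Sigma$ we get

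$$\|R_t^{1/2}\Delta R_t^{1/2}\|_F^2\le\frac{8b\,\omega_t}{n^2t},\qquad\text{so}\qquad\mu\le2b\int_1^\infty\mathbb E\omega_t\,\frac{dt}t.$$

Let $\Lambda=\max\{0,\lambda_{\max}(\frac{n-2}2\bar\Sigma-S')\}$. Since $e^{-zz^\top}\preceq I-zz^\top/2$ for $|z|\le1$, we have $\log\mathbb Ee^{-z_lz_l^\top}\preceq-\bar\Sigma/2$. By (T1), $\mathbb Ee^\Lambda\le1+d$, and so $\mathbb E\Lambda\le\log(1+d)$.

Now $n\bar\Sigma\preceq2S'+(2\Lambda+2)I$ gives $\omega_t\le2+2\Lambda/t$. Also $\omega_t\le n/t$. Using the first bound on $[1,n]$ and the second beyond $n$, the last integral is at most $2\log n+2\log(1+d)+1\le2\log(4nd)$. Lemma 1(i) completes (3). □

### 4.2 Distribution-Free Thresholds

**Corollary 1** (Alarm level and drift certificate). *There is an absolute $C_1$ such that the following holds in the setting of Theorem 1. Let $D'\ge\min(d,n)$, $x>0$ and $\theta=\sqrt{D'x}+x$. Raise an alarm when $Z>C_1\theta$.*

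1. *If $\widehat\Sigma=\Sigma$, the alarm probability is at most $e^{-x}$.*
2. *If $\mu\ge5C_1\theta$, the alarm probability is at least $1-e^{-x}$.*
3. *With probability at least $1-e^{-x}$, we have $\mathbb E\operatorname{tr}G\ge(Z-C_1\theta)/(8\log(4nd))$.*

*Proof.* Apply $C\sqrt{\mu x}\le\mu/2+C^2x/2$ in Theorem 1(ii). For a suitable $C_1$, each of the bounds $Z\le2\mu+C_1\theta$ and $Z\ge\mu/2-C_1\theta$ then holds with probability at least $1-e^{-x}$. Combine these with (3). □

### 4.3 The Minimax Detection Limit

Fix $n,r,k\ge1$ and $0<\delta\le1/3$. Consider all pairs $(P,Q)$ on the unit ball of $\mathbb R^{r+k}$ with $\operatorname{rank}\Sigma=r$. A test sees $H$ and $\widehat H$, knows $r,k,\delta$, and may be randomised. It *detects leak $\varepsilon$* if it alarms with probability at most $\delta$ whenever $P=Q$, and with probability at least $1-\delta$ whenever $\nu\ge n\varepsilon$. Let $\varepsilon^\star$ be the infimum of the detectable $\varepsilon\in(0,1]$, with $\varepsilon^\star=1$ if there are none.

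**Theorem 2** (Minimax Variance–Leak). *Assume A1–A3. Put $s=\min(r,k)$, $D=\min(r,n)$, $L=\log(1/\delta)$ and*

$$\psi=L+s\log\Big(1+\Big(\frac{DL}{s^2}\Big)^{1/4}\Big).$$

*Then $\varepsilon^\star\asymp\min\{1,\psi/n\}$.*

*Proof of the upper bound.* Let $C_\star$ be a large absolute constant. We may assume $C_\star\psi\le n$, so $L\le n$ and $n\ge6$. We construct tests that succeed when $\nu\ge C_\star\psi$. Throughout, $x=\log(4/\delta)\le3L$.

Put $\theta_0=\sqrt{DL}+L$. We claim that

$$\theta_0+\sqrt{(s+L)\theta_0}\lesssim\psi\qquad\text{if }s^2\ge DL\text{ or }k>r.\tag{6}$$

Suppose $s^2\ge DL$. Then $L\le D$, because either $D=n$, or $D=r$ and $L\le s^2/r\le r$. Thus $L\le\sqrt{DL}\le s$, and the left side of (6) is $O(\sqrt s\,(DL)^{1/4})=O(\psi)$. If instead $k>r$ and $s^2<DL$, then $L>r=s\ge D$ and the left side is $O(L)$.

**Case 1: $k\le r$ and $k^2\ge DL$.** Here $\min(d,n)\le2D$. By (3) and (6), $\mu$ exceeds any prescribed multiple of $\theta_0$ once $C_\star$ is large. Apply Corollary 1 with $D'=2D$.

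**Case 2: $k>r$.** Let $d'=2r+\lceil CL\rceil$, and let $\Gamma\in\mathbb R^{d'\times d}$ have i.i.d. $N(0,1/d')$ entries. Replace every token $y$ by $\Gamma y/\max(1,|\Gamma y|)$. Conditionally on $\Gamma$, this preserves A1–A3 and equality of laws.

Let $\Pi'$ project onto $(\Gamma\operatorname{im}\Sigma)^\perp$, which is orthogonal to all transformed base tokens. The matrix $\Gamma V_0$ is independent of $\Pi'$. So for fixed $y$, the variable $|\Pi'\Gamma y|^2$ has the law of $|V_0^\top y|^2\chi^2_{d'-r}/d'$.

Call $y$ *bad* if $|\Pi'\Gamma y|^2<|V_0^\top y|^2/4$ or $|\Gamma y|>2$. By the $\chi^2$ Chernoff bounds, each $y$ in the unit ball is bad with probability at most $2e^{-cd'}$. By Fubini and Markov, bad points carry at most half of $\int|V_0^\top y|^2dQ(y)$, except with probability $4e^{-cd'}\le\delta/2$.

Outside this event the transformed leak is at least $\nu/32$. The new nullity is at most $d'\lesssim s+L$, and $\min(d',n)\lesssim D+L$. By (3) and (6), Corollary 1 applies with $D'=\min(d',n)$.

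**Case 3: $k\le r$ and $k^2<DL$.** Algorithm 1 succeeds, as shown in Appendix A.2. □

*Proof of the lower bound.* Suppose a test detects leak $\varepsilon$. Its guarantees extend to base laws of rank less than $r$, provided the leak is measured on $k$ orthonormal null vectors. Indeed, one can mix $P$ with a vanishing amount of a law spanning the orthogonal complement of those vectors. Under the null, one mixes $Q$ in the same way.

**Step 1: The term $L$.** Let $P$ be the point mass at $0$, and let $Q$ move mass $\varepsilon$ from $0$ to $e_d$. All tokens vanish with probability $(1-\varepsilon)^n$, and on that input the test alarms with probability at most $\delta$. If $\varepsilon\le\min\{1/2,L/(4n)\}$, it therefore misses with probability at least $(1-\delta)\sqrt\delta>\delta$. Hence $\varepsilon^\star\gtrsim\min\{1,L/n\}$.

**Step 2: Two ensembles.** Assume for now that $\delta\le\delta_0:=10^{-10}$. Set

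$$t=\log\Big(1+\tfrac13(DL/s^2)^{1/4}\Big),\quad\bar t=\max(1,t),\quad\rho=\frac D{2r\bar t},\quad\pi=\frac s{2r}.$$

Independently for $j\le r$, let the pair $(a_j,a'_j)$ equal $(\bar t,\bar t)$ with probability $\rho$, be *special* with probability $\pi$, and equal $(0,0)$ otherwise. In the null ensemble a special pair is $(t,t)$. In the alternative ensemble it is $(2t,0)$ or $(0,2t)$ with equal probability.

Give weight $4n$ to the origin and weight $a_j$ to $e_j$, and normalise to obtain $P$. Define $Q$ likewise from the $a'_j$. The null ensemble always has $P=Q$.

In the alternative, the number $J$ of pairs $(0,2t)$ is binomial with mean $s/4$. Paley–Zygmund gives $\Pr(J\ge s/8)\ge1/20$. Markov gives $\Pr(\sum_ja'_j>20(D+st))\le1/40$. So with probability at least $1/40$, a set of $\min(J,k)$ null axes carries $Q$-mass at least

$$\frac{st/4}{24n+20st}\ge\varepsilon_0:=\frac{\min\{1,st/n\}}{176}.$$

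These axes can be completed to $k$ null axes using $e_{r+1},\dots,e_d$.

**Step 3: Poissonisation.** Suppose $\varepsilon\le\varepsilon_0$. Observe independent Poisson counts whose means are the unnormalised weights. If both totals are at least $n$, order each sample at random and give its first $n$ tokens to the test. These tokens are i.i.d. from $P$ and $Q$. Otherwise raise no alarm.

By Chebyshev, each total is at least $n$ with probability at least $5/9$. Write $\mathbb P_0,\mathbb P_1$ for the laws of the counts under the two ensembles. Then

$$\mathbb P_0(\text{alarm})\le\delta,\qquad\mathbb P_1(\text{alarm})\ge\tfrac1{40}\cdot\big(\tfrac59\big)^2\cdot\tfrac23>\tfrac1{200}.$$

**Step 4: Second moment.** Poisson mass functions satisfy

$$\sum_{i\ge0}\frac{\mathrm{Poi}_a(i)\,\mathrm{Poi}_{a'}(i)}{\mathrm{Poi}_{\bar t}(i)}=e^{(a-\bar t)(a'-\bar t)/\bar t}.$$

On each coordinate the null law is at least $\rho\,\mathrm{Poi}_{\bar t}\otimes\mathrm{Poi}_{\bar t}$, and the two laws differ only in their special components. The $\chi^2$ divergence on one coordinate is therefore at most

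$$\frac{\pi^2}\rho\,e^{2(t-\bar t)^2/\bar t}\big(\cosh(2t^2/\bar t)-1\big)\le\frac{s^2}{2rD}\cdot21(e^t-1)^4\le\frac L{2r}.$$

For the first inequality, use $e^2(\cosh2t^2-1)\le21t^4$ when $t\le1$, and $t\cosh2t\le e^{4t}\le7(e^t-1)^4$ when $t\ge1$.

By independence, $1+\chi^2(\mathbb P_1\|\mathbb P_0)\le e^{L/2}$. Cauchy–Schwarz now gives $200^{-2}\le\delta e^{L/2}=\sqrt\delta$, which is false. Thus $\varepsilon^\star\ge\varepsilon_0$. Since $\log(1+u/3)\ge\frac13\log(1+u)$, this and Step 1 prove the bound for $\delta\le\delta_0$.

**Step 5: Larger $\delta$.** A majority vote over a constant number of repetitions reduces the error from $1/3$ to $\delta_0$. Since $\psi$ is nondecreasing in $n$ and $L$, the bound for $\delta_0<\delta\le1/3$ follows with a smaller constant. □

*Remark 1* (Regimes). At constant $\delta$, a single null direction has $\varepsilon^\star\asymp\log(1+\min(r,n))/n$. If $k\asymp r\asymp d$, a small leak $\varepsilon$ requires $n\asymp\min\{d^{2/3}\varepsilon^{-4/3},\,d^{3/4}\varepsilon^{-1}\}$ tokens. For any $r$ and $k$, a small constant leak requires $n\asymp\min(r,k)^{2/3}$ tokens.

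### 4.4 Drift without an Exact Null Space

**Corollary 2** (Optimal second-moment testing). *Assume A1–A3 and $d\ge2$, with no condition on rank. Consider tests of $\widehat\Sigma=\Sigma$ whose two error probabilities are at most $\delta\le1/3$, and let $L=\log(1/\delta)$.*

*(i) Against $\mathrm{BW}^2(\Sigma,\widehat\Sigma)\ge\varepsilon$, the detection limit, capped at $1$ as above, has order*

$$\min\Big\{1,\ \frac{L+\sqrt d\,(\min(d,n)L)^{1/4}}n\Big\}.$$

*(ii) Against $\|\Delta\|_*\ge\varepsilon$, where $\varepsilon\le1$, the necessary and sufficient sample size has order*

$$\frac{d^{2/3}L^{1/3}}{\varepsilon^{4/3}}+\frac{\sqrt{dL}+L}{\varepsilon^2}.$$

*The test of Corollary 1 with $D'=\min(d,n)$ and $x=L$ attains both rates.*

*Proof.* (i) By (3), it suffices that $b\ge C(\theta+\sqrt{d\theta})$. We may assume $L\le n$. The right side is then $O(\sqrt d\,(D'L)^{1/4})$ if $L\le d$, and $O(L)$ otherwise. For necessity, use $\nu\le b$ and Theorem 2 with $r=\lceil d/2\rceil$ and $k=\lfloor d/2\rfloor$. The same two cases show that $\psi\asymp L+\sqrt d\,(D'L)^{1/4}$.

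(ii) Taking $M=\operatorname{sign}\Delta$ in (4) gives $\mu\ge n^2\varepsilon^2/(8(d+n))$. Let $n$ be at least a large multiple of the stated size. If $n\ge d$, then $\mu\ge n\varepsilon^2/16\ge5C_1\theta$. If $n<d$, then $\theta\le2\sqrt{nL}$ and $\mu\ge n^2\varepsilon^2/(16d)\ge5C_1\theta$.

For necessity, restrict to laws on $\{e_1,\dots,e_d\}$, where $\|\Delta\|_*$ is twice the total variation distance. By [3, Thm. 1.2], testing equality of two such laws against total variation $\varepsilon/2$ requires the stated number of samples. □

## 5 Discussion

**The cost of an unknown null space.** If $V_0$ is known, one can alarm on any nonzero leakage, and this detects $\varepsilon\ge L/n$. The second term of $\psi$ is therefore the price of not knowing $V_0$.

**Arbitrary directions are no harder than symbols.** Our lower bounds use only coordinate vectors and the origin, while our upper bounds hold for all laws on the ball. In particular, Corollary 2 extends the optimal discrete closeness rates of [2–5] to arbitrary vector-valued data with only a constant-factor loss.

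**What an alarm means.** An alarm is evidence that the activation law has changed. It does not locate the change in $\ker\Sigma$, which may not be identifiable from the sample.

## 6 Conclusion

Null-space leakage can be detected well before the null space can be learned. Theorem 1 links the leak to the perturbation through an observable statistic, and Theorem 2 gives the smallest leak that any method can detect.

**Open problems.** (1) Determine the rate for unequal sample sizes. (2) Allow dependence between tokens. (3) Find an equally sensitive statistic whose upper bound in (3) has no logarithm.

## Appendix A: Remaining Proofs

### A.1 Proof of Theorem 1(ii)

We show that a shift of $Z$ controls the sum of its squared deletion increments, and then apply (T2). Steps 1–3 are deterministic. Write $D_0=\min(d,n)$ and $\Theta=\operatorname{diag}(\sigma)$.

**Step 1: Ridge hat matrices.** Let $S=\sum_iz_iz_i^\top$. For $t\ge1$, let $A=(a_{ij})$ have entries $a_{ij}=z_i^\top(tI+S)^{-1}z_j$. Integrals below are over $t\in[1,\infty)$. We have $0\preceq A\preceq I$, and hence $\sum_ja_{ij}^2\le a_{ii}$. Also $a_{ii}\le1/2$, because $tI+S\succeq I+z_iz_i^\top$.

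For $i\ne j$, let $\Gamma$ be the $2\times2$ Gram matrix of $z_i,z_j$ with respect to the inverse matrix in (2). By the Woodbury identity, the corresponding principal block of $I-A$ is $(I+\Gamma)^{-1}$. Its determinant is at least $1/4$, since the diagonal entries of $\Gamma$ are at most $1$. Solving for $\Gamma_{12}$ gives

$$Z=\sum_{i\ne j}\sigma_i\sigma_j\int f(a_{ij},a_{ii},a_{jj})\,dt,\qquad f(u,p,q)=\frac{u^2}{((1-p)(1-q)-u^2)^2}.$$

Consider the region $0\le p,q\le1/2$, $u^2\le pq$, $(1-p)(1-q)-u^2\ge1/4$. There, direct calculation gives

$$|f-u^2|\le32u^2(p+q),\qquad\partial_uf=\frac{2u}{(1-p)^2(1-q)^2}+O(u^2),\qquad|\partial_pf|+|\partial_qf|=O(u^2).\tag{7}$$

**Step 2: Summable controls.** Let $K_{ij}=\int a_{ij}^2\,dt$. The matrix $K$ has nonnegative entries, and it is positive semidefinite by the Schur product theorem. Its row sums are

$$\sum_jK_{ij}=\int(A^2)_{ii}\,dt=z_i^\top S(I+S)^{-1}z_i\le1,\tag{8}$$

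so $K\preceq I$. Since $a_{ii}^2\le z_i^\top(tI+S)^{-2}z_i$,

$$T:=\operatorname{tr}K\le\operatorname{tr}\big(S(I+S)^{-1}\big)\le D_0.$$

Put $U=\sigma^\top K\sigma=\int\operatorname{tr}(A\Theta A\Theta)\,dt\ge0$, and define

$$\alpha_l=\int(A\Theta A\Theta A)_{ll}\,dt,\qquad\beta_l=|(K\sigma)_l|,\qquad\gamma_l=\int\sum_ja_{lj}^2a_{jj}\,dt.$$

By (8) and $0\preceq\Theta A\Theta\preceq I$, these three numbers and $K_{ll}$ lie in $[0,1]$. From $A^2\preceq A$ and $K^2\preceq K$ we get

$$\sum_l\alpha_l\le U,\qquad\sum_l\beta_l^2\le U,\qquad\sum_l\gamma_l\le T.\tag{9}$$

The first bound in (7) gives $|Z-U|\le T+64\sum_l\gamma_l\le65T$. Therefore

$$F:=Z+66D_0\ge U+T\ge0.\tag{10}$$

**Step 3: Deleting one token.** Let $Z_l$ be the statistic computed without token $l$. We claim that

$$|Z-Z_l|\lesssim\alpha_l+\beta_l+\gamma_l+K_{ll}.\tag{11}$$

By (7), the terms of $Z$ with $i=l$ or $j=l$ sum to $2\sigma_l(K\sigma)_l-2K_{ll}+O(K_{ll}+\gamma_l)$. This obeys (11).

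For the other terms, fix $t$. Let $A^\circ$ be $A$ without row and column $l$, and let $v=(a_{il})_{i\ne l}$. Set

$$A(y)=A^\circ+\frac{y\,vv^\top}{1-a_{ll}},\qquad0\le y\le1.$$

By Sherman–Morrison, $A(1)$ is the hat matrix of the reduced sample. Positivity of $A$ gives $vv^\top\preceq a_{ll}A^\circ$. Hence $A(y)\preceq2A^\circ$ and $0\preceq A(y)\preceq A(1)\preceq I$. The latter shows that the entries of $A(y)$ stay in the region where (7) holds.

Let $w_i=\sigma_iv_i/(1-a_{ii}(y))^2$. By (7), with all indices different from $l$,

$$(1-a_{ll})\frac d{dy}\sum_{i\ne j}\sigma_i\sigma_jf\big(a_{ij}(y),a_{ii}(y),a_{jj}(y)\big)=2\sum_{i\ne j}w_iw_ja_{ij}(y)+O\Big(\sum_{i,j}a_{ij}(y)^2v_i^2\Big).$$

Since $\sum_ja_{ij}(y)^2\le a_{ii}(y)\le2a_{ii}$, the right side equals $2w^\top A(y)w+O(\sum_ia_{ii}v_i^2)$.

Extend $w$ by $w_l=0$ and write $w=\Theta Ae_l+\zeta$. Then $|\zeta_l|=a_{ll}$, and $|\zeta_i|\lesssim a_{ii}|v_i|$ for $i\ne l$. Consequently

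$$0\le w^\top A(y)w\le2w^\top Aw\le4(A\Theta A\Theta A)_{ll}+4|\zeta|^2\lesssim(A\Theta A\Theta A)_{ll}+a_{ll}^2+\sum_ia_{ii}v_i^2.$$

Integrating over $y$ and $t$ proves (11).

**Step 4: Entropy method.** Put $F_l=Z_l+66D_0$. By (9)–(11), there is an absolute $C_0$ with

$$|F-F_l|\le C_0,\qquad\sum_l(F-F_l)^2\le C_0F.$$

Let $\Phi(\lambda)=\log\mathbb Ee^{\lambda F}$ and $|\lambda|\le1/(2C_0)$. Since $\phi(u)\le u^2$ for $|u|\le1$, (T2) gives $\lambda\Phi'-\Phi\le C_0\lambda^2\Phi'$. Equivalently, $(\Phi/\lambda)'\le C_0\Phi'$.

Integrating between $0$ and $\lambda$ yields $\Phi(\lambda)\le\lambda\mathbb EF/(1-C_0\lambda)$ for both signs of $\lambda$. Thus

$$\Phi(\lambda)-\lambda\mathbb EF\le2C_0\lambda^2\,\mathbb EF.$$

By Chernoff's bound, each one-sided deviation of $F$ exceeds $\sqrt{8C_0x\,\mathbb EF}+2C_0x$ with probability at most $e^{-x}$. Finally, $\mathbb EF=\mu+66D_0$. □

### A.2 Proof of Theorem 2, Case 3

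Here $k\le r$ and $k^2<DL$. With $x=\log(4/\delta)$, run Algorithm 1 with

$$\tau=2\log(e+DL/k^2),\qquad j_0=\lceil e^2De^{-3\tau/4}+x\rceil,\qquad z_0=C_1(\sqrt{j_0x}+x).$$

Then $k\tau+x\lesssim\psi$ and $j_0\le8k^2/L+2x$. In particular,

$$\sqrt{j_0x}+x\le5k+3x.\tag{12}$$

**Step 1: False alarms.** Suppose $P=Q$. By Sylvester's law of inertia, $\dim\mathcal E$ is the number of eigenvalues of $\widehat S-3S$ greater than $3\tau$.

Swapping $h_i$ and $\hat h_i$ according to independent uniform signs $\epsilon_i$ preserves the law of the first block. Condition on the unswapped tokens and work in their span, whose dimension is at most $\min(r,2m)\le D$. If this dimension is less than $j_0$, line 3 cannot alarm.

Otherwise, for a symmetric matrix $M$, let $M^{[j_0]}$ be its additive compound on the $j_0$-th exterior power. It is linear in $M$, and its eigenvalues are the sums of $j_0$ eigenvalues of $M$ with distinct indices. Thus $X_i=(h_ih_i^\top)^{[j_0]}$ and $Y_i=(\hat h_i\hat h_i^\top)^{[j_0]}$ lie between $0$ and $I$. After swapping,

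$$\tfrac14(\widehat S-3S)^{[j_0]}=\tfrac12\sum_i\epsilon_i(Y_i-X_i)-\tfrac14\sum_i(X_i+Y_i).$$

Moreover,

$$\log\mathbb Ee^{\epsilon_i(Y_i-X_i)/2}\preceq\tfrac18(Y_i-X_i)^2\preceq\tfrac14(X_i^2+Y_i^2)\preceq\tfrac14(X_i+Y_i).$$

By (T1), the expected trace exponential of $\frac14(\widehat S-3S)^{[j_0]}$ is at most $\binom D{j_0}$. Markov's inequality gives

$$\Pr(\dim\mathcal E\ge j_0)\le\binom D{j_0}e^{-3\tau j_0/4}\le\Big(\frac{eDe^{-3\tau/4}}{j_0}\Big)^{j_0}\le e^{-x}.$$

If the algorithm reaches line 5, it works in dimension less than $j_0$. Corollary 1, applied conditionally on the first two blocks, bounds that alarm probability by $e^{-x}$. The total is at most $\delta$.

**Step 2: Selection nearly retains the null space.** Now suppose $\nu\ge C_\star\psi$, and put $\ell=m\operatorname{tr}(V_0^\top\widehat\Sigma V_0)$. By choosing $C_\star$ large, we can make $\ell/(k\tau+x)$ exceed any prescribed constant. Define

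$$N=B^{-1/2}(I-\Pi)B^{1/2}V_0.$$

The columns of $V_0-N$ lie in $\mathcal E$. Almost surely $SV_0=0$, so $V_0^\top BV_0=\tau I$. On $\operatorname{im}(I-\Pi)$, the matrix $B^{-1/2}\Omega B^{-1/2}$ has eigenvalues at most $4$. Hence $N^\top\Omega N\preceq4\tau I$.

**Step 3: Correction makes the error small under $P$.** We use the classical least-mean-squares potential argument [19]. Put $N_i=F_iN$ and $h=h_{m+i}$. Since $h^\top\Omega^{-1}h\le1$,

$$N_i^\top\Omega N_i\preceq N_{i-1}^\top\Omega N_{i-1}-N_{i-1}^\top hh^\top N_{i-1}.$$

Because $\Omega\succeq\tau I$, it follows that $\|N_i\|\le2$. The variables $\xi_i=|N_{i-1}^\top h_{m+i}|^2$ therefore lie in $[0,4]$, and telescoping gives $\sum_i\xi_i\le4k\tau$.

Their conditional means are $\bar\xi_i=\operatorname{tr}(N_{i-1}^\top\Sigma N_{i-1})$. As $e^{-\xi/4}\le1-\xi/8$ on $[0,4]$, the process $\exp\sum_{i\le j}(\bar\xi_i/8-\xi_i/4)$ is a supermartingale. So $\sum_i\bar\xi_i\le8(k\tau+x)$ with probability at least $1-e^{-x}$. On this event, convexity shows that $\bar N=\bar FN$ satisfies

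$$m\operatorname{tr}(\bar N^\top\Sigma\bar N)\le8(k\tau+x),\qquad\operatorname{tr}(\bar N^\top\widehat S\bar N)\le4k\tau,\qquad\|\bar N\|\le2.\tag{13}$$

Base tokens are orthogonal to $V_0$, so $\bar FV_0=V_0$. Therefore $W=(V_0-\bar N)/3$ has its columns in $\bar F\mathcal E$. It satisfies $\|W\|\le1$ and

$$p:=m\operatorname{tr}(W^\top\Sigma W)\le k\tau+x.$$

**Step 4: The leak survives under $Q$.** Let $\eta=\|(\widehat S-m\widehat\Sigma)V_0\|_*$. Bounding the trace norm by $\sqrt k$ times the Frobenius norm gives $\mathbb E\eta\le\sqrt{k\ell}$.

The $i$-th Doob martingale increment of $\eta$ is at most $|V_0^\top\hat h_i|+\mathbb E|V_0^\top\hat h_i|\le2$ in absolute value. The conditional variances thus sum to at most $4\ell$. By (T3), with probability at least $1-e^{-x}$,

$$\eta\le\sqrt{k\ell}+\sqrt{8\ell x}+2x\le\ell/8.$$

On this event, (13) and Cauchy–Schwarz give

$$|m\operatorname{tr}(V_0^\top\widehat\Sigma\bar N)|\le|\operatorname{tr}(V_0^\top\widehat S\bar N)|+2\eta\le\sqrt{4k\tau(\ell+\eta)}+2\eta\le\ell/2.$$

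Hence $m\operatorname{tr}(V_0^\top\widehat\Sigma W)\ge\ell/6$. A second use of Cauchy–Schwarz yields $q:=m\operatorname{tr}(W^\top\widehat\Sigma W)\ge\ell/36$. In particular, $q\ge\max(2p,k)$.

**Step 5: The final test.** Condition on the first two blocks and on the events of Steps 3–4, and suppose that line 3 has not alarmed. Projection onto $\bar F\mathcal E$ leaves $p$ and $q$ unchanged. Apply (4) to the projected third block with $M=WW^\top$. Since $M^2\preceq M$ and $\operatorname{tr}M\le k$, the conditional mean of $Z$ is at least

$$\frac{(q-p)^2}{8\,(k+(p+q)/2)}\ge\frac q{64}.$$

By (12), this exceeds $5z_0$ when $C_\star$ is large. Corollary 1 then gives an alarm with conditional probability at least $1-e^{-x}$. The total probability of a miss is at most $3e^{-x}\le\delta$. □
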